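# Online Clustering of Dueling Bandits: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of dueling bandits lets users with the same preferences share their pairwise comparisons. Wang et al. (2025) introduced this problem and stated a regret bound for their algorithm COLDB whose leading term grows with the number of clusters instead of the number of users. We show that this theorem is false as stated. No algorithm attains its two-term bound under the stated assumptions, and COLDB has nearly linear expected regret on a fixed one-dimensional instance. We then prove a corrected theorem for a variant of COLDB with a warm-up. The variant attains the two-term bound when the eigenvalue assumption is placed on the covariance of the arms and the cluster gap is known. Without these two conditions it still attains the leading term for large horizons. The proof is short and self-contained. One likelihood inequality gives both the clustering and the confidence bounds, and no eigenvalue of a random matrix is estimated.

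## 1 Introduction

Recommendation systems are often modeled as contextual bandits. When many users have similar tastes, it pays to discover groups of users and pool the data within each group, which is the aim of *online clustering of bandits* (Gentile et al., 2014). Users also tend to compare two items more reliably than they score one, which leads to *contextual dueling bandits* (Bengs et al., 2022).

Wang et al. (2025) combined the two models. Their main result, Theorem 4.1, concerns $u$ users in $m$ clusters with linear rewards in dimension $d$. In the notation of Sec. 2, it states that their algorithm COLDB satisfies

$$
\mathbb E R_T=O\Big(u\Big(\frac{d}{\kappa^2\tilde\lambda_x\gamma^2}+\frac1{\tilde\lambda_x^2}\Big)\log T+\frac d\kappa\sqrt{mT}\Big)=O\Big(\frac d\kappa\sqrt{mT}\Big). \tag{1}
$$

The term $d\sqrt{mT}/\kappa$ suppresses a factor $\log T$ that appears in the last step of their proof. We write this factor out in our bounds.

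**We do not prove (1) as stated, because it is false** (Sec. 4.2). There are two separate obstacles. First, the assumptions allow clusters to be separated in a direction that comparisons cannot detect, and then every algorithm can be forced to incur regret $\Omega(\sqrt{uT})$. Second, COLDB can stop making informative comparisons while a user is still in the wrong cluster. Both the assumption and the algorithm therefore have to change.

Our variant keeps the user graph, the pooling and the pair-selection rule of COLDB, but builds the graph once, after a warm-up (Sec. 3.2). The warm-up is borrowed from Li et al. (2025). We recover the first bound in (1) under a covariance condition with $\gamma$ known, and the second bound for large $T$ under the original assumptions (Sec. 4.1).

The original argument has five lemmas. It imports a self-normalized martingale bound, an eigenvalue lemma of Wang et al. (2023), and three lemmas of Li and Zhang (2018) on eigenvalue growth, arrival counts and a logarithmic inequality. Ours (App. A) replaces these tools with one application of Markov's inequality to the square root of a likelihood ratio. During the warm-up we average this quantity over the user, the arms and the feedback together. Visit counts and empirical eigenvalues then never enter, and the term $1/\tilde\lambda_x^2$ disappears.

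## 2 Problem Setting

We use the linear model of Wang et al. (2025) and identify each arm with its feature vector. Write $[n]=\{1,\dots,n\}$ and $\|v\|_W^2=v^\top Wv$, and let $\Theta$ be the closed unit ball of $\mathbb R^d$.

**Clustering Structure.** User $i\in[u]$ has an unknown vector $\theta_i\in\Theta$. The clusters $C_1,\dots,C_m$ are the classes of users with equal vectors. For a nonempty subset $S$ of a cluster, $\theta_S$ denotes the common vector.

**Modeling Preference Feedback.** In round $t\in[T]$, user $i_t$ arrives with a list $\mathcal X_t$ of $K\ge2$ arms of norm at most one. The learner picks $x_{t,1},x_{t,2}\in\mathcal X_t$, possibly equal. With $z_t=x_{t,1}-x_{t,2}$ and $\mu(a)=1/(1+e^{-a})$, it observes $y_t\sim\mathrm{Bernoulli}(\mu(\theta_{i_t}^\top z_t))$. If $x_t^*$ is the best offered arm for $i_t$, the regret is

$$
R_T=\sum_{t=1}^T r_t,\qquad r_t=\theta_{i_t}^\top(2x_t^*-x_{t,1}-x_{t,2})\in[0,4].
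$$

Fix $\kappa>0$ such that $\mu'\ge\kappa$ on $[-2,2]$.

**Assumption 2.1 (Cluster Separation).** Vectors of distinct clusters are at Euclidean distance at least $\gamma>0$.

**Assumption 2.2 (Uniform Users and Independent Arms).** Each $i_t$ is uniform on $[u]$, and each offered arm has a fixed law $\rho$. These draws are independent of one another and of the past.

**Assumption 2.3 (Item Regularity).** The matrix $\mathbb E_\rho[xx^\top]$ has least eigenvalue $\lambda_x>0$, and $(v^\top x)^2$ is $\sigma^2$-sub-Gaussian for every unit vector $v$.

The constant in (1) is $\tilde\lambda_x=\int_0^{\lambda_x}(1-e^{-(\lambda_x-s)^2/(2\sigma^2)})^C\,ds\le\lambda_x$, where $C$ is an upper bound on $K$.

Comparisons depend only on differences of arms. For independent $x,x'\sim\rho$, we therefore put

$$
\Sigma=\mathbb E[(x-x')(x-x')^\top]=2\,\mathrm{Cov}(\rho).
$$

The *observable gap* $\Gamma$ is the least nonzero value of $\|\theta_i-\theta_l\|_\Sigma$, with $\Gamma=\infty$ if there is none. It is always positive.

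**Remark 1.** Wang et al. (2025) use the bound $\|\theta_i\|_2\le1$ in their proof without listing it. Their curvature constant $\kappa_\mu$ is at most $1/4$, and we may take $\kappa=\mu'(2)>1/10$. Our convention for $\kappa$ thus costs at most an absolute factor.

## 3 Algorithms

Let $\psi(a)=\log(1+e^a)$. The negative log-likelihood of round $s$ is $\ell_s(\theta)=\psi(\theta^\top z_s)-y_s\theta^\top z_s$. For a set $S$ of users, define

$$
L_{S,t}(\theta)=\sum_{s\le t:\,i_s\in S}\ell_s(\theta),\qquad W_{S,t}=\sum_{s\le t:\,i_s\in S}z_sz_s^\top .
$$

Given an estimate $\bar\theta$, a matrix $V$ and a radius $\alpha$, both algorithms below select

$$
x_{t,1}\in\arg\max_{x\in\mathcal X_t}\bar\theta^\top x,\qquad
x_{t,2}\in\arg\max_{x\in\mathcal X_t}\big\{\bar\theta^\top(x-x_{t,1})+\alpha\|x-x_{t,1}\|_{V^{-1}}\big\}. \tag{2}
$$

### 3.1 Clustering Of Linear Dueling Bandits (COLDB)

The original algorithm has parameters $\lambda,\delta>0$ and starts from the complete graph on the users. In round $t$, let $S$ be the component of $i_t$. COLDB applies (2) with $\bar\theta$ minimizing $L_{S,t-1}+\frac\lambda2\|\cdot\|_2^2$, with $V=\frac\lambda\kappa I+W_{S,t-1}$, and with radius

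$$
\alpha_t=\kappa^{-1}\sqrt{2\log(1/\delta)+d\log(1+4t\kappa/(d\lambda))}.
$$

It then resets $\hat\theta_{i_t}$ to the minimizer of $L_{\{i_t\},t-1}+\frac\lambda2\|\cdot\|_2^2$. Finally it deletes every edge $(i_t,l)$ with $\|\hat\theta_{i_t}-\hat\theta_l\|_2>f(T_{i_t})+f(T_l)$. Here $T_i$ counts the visits of user $i$ so far, $f(0)=\infty$, and

$$
f(n)=\frac{\sqrt{\lambda/\kappa}+\sqrt{2\log(u/\delta)+d\log(1+4n\kappa/(d\lambda))}}{\kappa\sqrt{2\tilde\lambda_x n}}.
$$

### 3.2 COLDB with Warm-Up (COLDB-W)

Our variant takes an integer $\tau\ge1$ and sets

$$
b=3+2d\log(3T)+2\log(2uT^2),\qquad \alpha=\sqrt{16+8b/\kappa}.
$$

1. **Warm-Up.** In rounds $t\le\tau$, compare the first two arms of $\mathcal X_t$.
2. **Cluster Inference.** After round $\tau$, form the convex sets
$$\Theta_i=\Big\{\theta\in\Theta:\ L_{\{i\},\tau}(\theta)\le\min_\Theta L_{\{i\},\tau}+b\Big\}.$$
Join $i$ and $l$ exactly when $\Theta_i\cap\Theta_l\ne\emptyset$. This graph is never changed.
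3. **Arm Recommendation.** In rounds $t>\tau$, let $S$ be the component of $i_t$. Apply (2) with $\bar\theta\in\arg\min_\Theta L_{S,t-1}$ and $V=4I+W_{S,t-1}$.

We minimize over $\Theta$ because the curvature bound $\mu'\ge\kappa$ holds only on a bounded interval.

## 4 Theoretical Analysis

Throughout, $T\ge\max\{u,2\}$, so that $b=O(d\log T)$.

### 4.1 Regret of COLDB-W

**Theorem 4.1.** *Suppose that Assumption 2.2 holds and that $\tau>\tau_0:=64ub/(\kappa\Gamma^2)$. Then COLDB-W satisfies*

$$
\mathbb E R_T\le4\tau+3\alpha\sqrt{2mdT\log(1+T)}+4 .
$$

The proof is in App. A. Two choices of $\tau$ give the two bounds in (1).

**Corollary 4.2.** *Suppose that Assumption 2.2 holds. The implied constants below are absolute.*

*(a) If Assumption 2.1 holds and $\mathrm{Cov}(\rho)\succeq\lambda_cI$ with $\lambda_c>0$, then $\tau=\lfloor32ub/(\kappa\lambda_c\gamma^2)\rfloor+1$ gives*

$$
\mathbb E R_T=O\Big(\frac{ud}{\kappa\lambda_c\gamma^2}\log T+\frac d{\sqrt\kappa}\sqrt{mT}\log T\Big).
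$$

*(b) With no further assumption, $\tau=\lceil d\sqrt T\rceil$ gives*

$$
\mathbb E R_T=O\Big(\frac{u^2\log^2T}{\kappa^2\Gamma^4}+\frac d{\sqrt\kappa}\sqrt{mT}\log T\Big).
$$

If $\rho$ has mean zero and satisfies Assumption 2.3, part (a) applies with $\lambda_c=\lambda_x\ge\tilde\lambda_x$. It then gives the first bound in (1) without the term $1/\tilde\lambda_x^2$ and with no dependence on $K$ or $\sigma$. Unlike COLDB, this tuning uses $\gamma$.

Part (b) needs no knowledge of $\gamma$, $\rho$ or $m$. On every fixed instance, it gives the second bound in (1) for all large $T$.

### 4.2 Counterexamples to the Original Statement

The first counterexample shows that the assumptions must change. It is proved in App. B.

**Theorem 4.3.** *For every algorithm and all $T\ge u$, there is an instance with at most two clusters on which $\mathbb E R_T\ge\sqrt{uT}/8$. The instance satisfies Assumptions 2.1–2.3 with $d=K=2$, $\gamma=1$, $\lambda_x=1/2$ and $\sigma^2=1/4$.*

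For $T=u^2$ this lower bound is $u^{3/2}/8$, whereas (1) gives $O(u\log u)$. Hidden logarithmic factors cannot close this gap.

The second counterexample shows that the algorithm must change too. It applies even if the arms are centered and the constant in (1) may depend on the whole instance. We take $\delta=1/T$, the choice that turns the high-probability analysis of Wang et al. (2025) into the expected regret bound (1). The proof is in App. C.

**Theorem 4.4.** *Fix $\lambda>0$ and $\zeta\in(0,1)$. There is an instance, independent of $T$, on which COLDB with $\delta=1/T$ has $\mathbb E R_T=\Omega(T^{1-\zeta})$ as $T\to\infty$. The instance satisfies Assumptions 2.1–2.3 with $d=1$, $K=2$, $m=3$ and $\rho$ uniform on $\{-1,1\}$. The conclusion also holds if the estimates of COLDB are constrained to $\Theta$.*

The faulty step is in the proof of Lemma B.2 of Wang et al. (2025). It asserts that the least eigenvalue of $\frac\lambda\kappa I+W_{\{i\},t}$ grows linearly in $T_i$. The results cited there concern outer products of selected *arms*. The matrix $W_{\{i\},t}$ is built from their *differences*, which vanish whenever (2) picks the same arm twice.

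### 4.3 Clustering Of Neural Dueling Bandits (CONDB)

The two-term bound in the neural theorem of Wang et al. (2025), their Theorem 4.2, does hold, but for a trivial reason. Its features have norm at most one and dimension at least the network width $m_{\rm NN}$. Taking a trace gives $\tilde\lambda_x\le1/m_{\rm NN}$, and the width conditions force $m_{\rm NN}=\Omega(T)$. Hence every algorithm has $R_T\le4T=O(1/\tilde\lambda_x^2)$, which is within the first term of that bound. That term is therefore not of lower order, and we make no claim about the bound obtained by dropping it.

## 5 Related Work

### 5.1 Clustering of Bandits

The graph-based approach is due to Gentile et al. (2014), and was developed further by Li and Zhang (2018) and Wang et al. (2023).

Apart from Wang et al. (2025), the closest work is Li et al. (2025). For numerical rewards and known $\gamma$, their UniCLUB uses a uniform warm-up to obtain regret $\tilde O(ud/(\lambda_x\gamma^2)+d\sqrt{mT})$. They also give a phased algorithm for unknown $\gamma$. Corollary 4.2(a) is the dueling counterpart of their first result. Their analysis passes through the least eigenvalue of each user's design matrix, which ours avoids.

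Liu et al. (2025) study offline clustering from comparisons. They point out that pairwise feedback can distort the coverage that item regularity is meant to provide. We know of no earlier counterexample to (1).

### 5.2 Dueling Bandits and Likelihood Methods

Rule (2) and its one-round regret bound follow Bengs et al. (2022), Verma et al. (2025) and Wang et al. (2025). The determinant argument that sums these bounds is the standard one (Abbasi-Yadkori et al., 2011).

Exponential bounds for square roots of likelihood ratios are classical. See Zhang (2006), and Agarwal et al. (2020) for adaptively collected data. Likelihood level sets serve as confidence sets in Liu et al. (2022) and Lee et al. (2024). Ben Yahmed et al. (2026) use them for single-user dueling bandits and remove $\kappa$ from the leading term. Lemma A.1 is an instance of this known method. Our contribution to the proof is to let it handle user arrivals, arm diversity and pooled estimation at once.

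## 6 Conclusion

The regret bound stated for COLDB fails, because comparisons reveal only differences of arms and because the algorithm may stop comparing. With a warm-up and a gap measured through differences, the intended bound follows from one likelihood inequality. We leave open whether the bound of Corollary 4.2(a) can be attained without knowing $\gamma$.

## A Proof of Theorem 4.1

We may assume $\tau<T$, since $R_T\le4T$.

If $\|\theta_i-\theta_l\|_\Sigma=0$, then almost surely $\theta_i$ and $\theta_l$ agree on every difference of offered arms. Replacing one by the other changes neither the feedback nor the regret. We merge such clusters, which can only decrease $m$. Distinct clusters are then at $\Sigma$-distance at least $\Gamma$.

Call a triple $(S,t,W)$ *admissible* if it has one of two forms:

- $(C_j,\,t,\,W_{C_j,t})$, for a true cluster $C_j$ and $t\in[T]$;
- $(\{i\},\,\tau,\,\frac\tau u\Sigma)$, for a user $i$.

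There are at most $2uT$ admissible triples.

**Lemma A.1.** *With probability at least $1-1/T$, every admissible triple and every $\theta\in\Theta$ satisfy*

$$
L_{S,t}(\theta)-L_{S,t}(\theta_S)\ \ge\ \frac\kappa8\|\theta-\theta_S\|_W^2-b. \tag{3}
$$

*Proof.* Fix a triple and $\theta\in\Theta$. Put $v=\theta-\theta_S$ and

$$
Z(\theta)=\frac\kappa8\|v\|_W^2-L_{S,t}(\theta)+L_{S,t}(\theta_S).
$$

We first show that $\mathbb Ee^{Z(\theta)/2}\le1$. In a round with $i_s\in S$, write $a=\theta^\top z_s$ and $a_*=\theta_S^\top z_s$. Given everything before the feedback, $y_s$ takes the value $y\in\{0,1\}$ with probability $e^{ya_*-\psi(a_*)}$. Since $\psi''=\mu'\ge\kappa$ on $[-2,2]$,

$$
\mathbb E_{y_s}\,e^{-(\ell_s(\theta)-\ell_s(\theta_S))/2}
=\exp\Big(\psi\Big(\frac{a+a_*}2\Big)-\frac{\psi(a)+\psi(a_*)}2\Big)
\le e^{-\kappa(v^\top z_s)^2/8}. \tag{4}
$$

For a triple of the first form, $e^{Z(\theta)/2}$ is a product over rounds, and by (4) each factor has conditional mean at most one. This proves the claim in that case.

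For a triple of the second form, the $\tau$ warm-up rounds are i.i.d., and $i_s$ is independent of $z_s$. We have $\kappa(v^\top z_s)^2/8\le1/2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Averaging over $y_s$, $z_s$ and $i_s$ therefore gives

$$
\mathbb E\,e^{-(L_{S,\tau}(\theta)-L_{S,\tau}(\theta_S))/2}
\le\Big(1-\frac{\kappa\|v\|_\Sigma^2}{16u}\Big)^\tau\le e^{-\kappa\|v\|_W^2/16},
$$

which is again the claim.

Now take a $(1/T)$-net of $\Theta$. By the usual volume bound, it can be chosen inside $\Theta$ with at most $(3T)^d$ points. By Markov's inequality, the probability that $Z>b-3$ for some triple and some net point is at most

$$
2uT(3T)^de^{-(b-3)/2}=1/T.
$$

Each $\ell_s$ is $2$-Lipschitz and $W\preceq4TI$, so $Z$ is $3T$-Lipschitz on $\Theta$. Outside the exceptional event, $Z\le b$ on all of $\Theta$. ∎

**Lemma A.2.** *On the event of Lemma A.1, two users are joined if and only if they belong to the same cluster.*

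*Proof.* Apply (3) to the triple of user $i$. Its right side is at least $-b$, so $\theta_i\in\Theta_i$. Users in the same cluster are thus joined. For $\theta\in\Theta_i$, the left side of (3) is at most $b$, so

$$
\|\theta-\theta_i\|_\Sigma^2\le\frac{16ub}{\kappa\tau}<\frac{\Gamma^2}4 .
$$

By the triangle inequality, users in different clusters have disjoint sets. ∎

We now bound the regret on the event of Lemma A.1. Let $t>\tau$. By Lemma A.2, the component $S$ of $i_t$ is its true cluster. The left side of (3) is nonpositive at the minimizer $\bar\theta$, so

$$
\|\bar\theta-\theta_S\|_V^2=4\|\bar\theta-\theta_S\|_2^2+\|\bar\theta-\theta_S\|_{W_{S,t-1}}^2\le16+8b/\kappa=\alpha^2 .
$$

Put $w_t=\|z_t\|_{V^{-1}}$. Cauchy–Schwarz and the choice of $x_{t,2}$ give

$$
\theta_S^\top(x_t^*-x_{t,1})\le\bar\theta^\top(x_t^*-x_{t,1})+\alpha\|x_t^*-x_{t,1}\|_{V^{-1}}\le-\bar\theta^\top z_t+\alpha w_t .
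$$

Likewise $\theta_S^\top z_t\le\bar\theta^\top z_t+\alpha w_t$, and $\bar\theta^\top z_t\ge0$ by the choice of $x_{t,1}$. Hence

$$
r_t=2\theta_S^\top(x_t^*-x_{t,1})+\theta_S^\top z_t\le3\alpha w_t .
$$

Since $V\succeq4I$, we have $w_t\le1$, and so $w_t^2\le2\log(1+w_t^2)$. Round $t$ multiplies $\det(4I+W_{S,t-1})$ by $1+w_t^2$. For each cluster, this determinant stays between $4^d$ and $(4+4T)^d$. Summing over the clusters gives

$$
\sum_{t>\tau}w_t^2\le2md\log(1+T).
$$

By Cauchy–Schwarz, $\sum_{t>\tau}r_t\le3\alpha\sqrt{2mdT\log(1+T)}$. The warm-up costs at most $4\tau$, and the exceptional event adds at most $4T/T=4$ in expectation. This proves Theorem 4.1. ∎

*Proof of Corollary 4.2.* We have $\alpha=O(\sqrt{d\log T/\kappa})$. In (a), $\Gamma^2\ge2\lambda_c\gamma^2$, so $\tau>\tau_0$ and the theorem applies. In (b), either $\tau>\tau_0$ and the theorem applies, or $d\sqrt T\le\tau_0$ and $R_T\le4T\le4(\tau_0/d)^2$. ∎

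## B Proof of Theorem 4.3

We apply Le Cam's two-point method to each user. Let $\Delta=\sqrt{u/T}\le1$. The arms and the preference vectors are

$$
x=\frac{(1,\xi)}{\sqrt2},\qquad \theta_i=s_i\frac{(1,\Delta)}{\sqrt2},
$$

where $\xi$ is a uniform sign and $s_i\in\{-1,1\}$. Then $\mathbb E[xx^\top]=I/2$, and the two possible vectors are more than $1$ apart. Also $(v^\top x)^2\in[0,1]$ is $\frac14$-sub-Gaussian. All the assumptions therefore hold. For every user, the rewards of the two possible arms differ by $\Delta$.

Draw the signs $s_i$ independently and uniformly. Fix a user $i$ and the signs of the others, and let $P_\pm$ be the law of the history when $s_i=\pm1$. Only rounds with $i_t=i$ contribute to the divergence. Each contributes at most

$$
\mathrm{KL}\big(\mathrm{Bernoulli}(\mu(\Delta))\,\|\,\mathrm{Bernoulli}(\mu(-\Delta))\big)=\Delta\tanh(\Delta/2)\le\Delta^2/2 .
$$

The chain rule gives $\mathrm{KL}(P_+\|P_-)\le(T/u)\Delta^2/2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

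In round $t$, with probability $1/(2u)$ and independently of the past, user $i$ arrives and both arms are offered. The choice of $x_{t,1}$ is then a test of $s_i$ based on the past. Averaged over $s_i$, it errs with probability at least $1/4$, and an error costs at least $\Delta$.

Summing over $i$ and $t$, the expected regret averaged over the signs is at least $T\Delta/8=\sqrt{uT}/8$. Some choice of signs attains this bound. ∎

## C Proof of Theorem 4.4

We construct an event of probability $\Omega(T^{-\zeta})$ on which one user remains forever in a group with the opposite preference. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed, and is uniform over the rounds.

### C.1 Auxiliary Definitions and Explanations

**COLDB in one dimension.** Let $K=2$ and let $\rho$ be uniform on $\{-1,1\}$. Put $c=1/(\kappa^2\tilde\lambda_x)\ge1/\kappa^2$. For large $T$,

$$
\frac{2\log T}{\kappa^2}\le\alpha_t^2\le\frac{4\log T}{\kappa^2},\qquad
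f(k)=(1+o(1))\sqrt{\frac{c\log T}k}\quad\text{for }1\le k\le\log^2T. \tag{5}
$$

A round is *mixed* if both arms are offered, and it is a *duel* if both are played. Other rounds have $z_t=0$ and carry no information. The *score* of a duel is the winning arm, whose mean for user $i$ is $\tanh\theta_i$. By (2), a mixed round is a duel if $\bar\theta^2V<\alpha_t^2$, and the greedy arm is played twice if $\bar\theta^2V>\alpha_t^2$.

For data containing $N$ duels of total score $Y$, we have $V=\lambda/\kappa+4N$, and the estimate $\theta$ solves $N\tanh\theta+\lambda\theta=Y$. For $|\vartheta|\le1$, it follows that

$$
Y=N\tanh\vartheta+O(1)\quad\Longrightarrow\quad|\theta-\vartheta|=O\big(1/(1+N)\big). \tag{6}
$$

Indeed, by monotonicity $N|\tanh\theta-\tanh\vartheta|+\lambda|\theta-\vartheta|=O(1)$. So $\theta$ lies in a bounded interval, on which $\tanh'$ is bounded below. Constraining $\theta$ to $[-1,1]$ clips it, which preserves (6).

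**The instance.** Let $q\ge3$ be an integer, $\eta=1/q$ and $a=\operatorname{artanh}\eta\in[\eta,2\eta]$. Split the users into a group $A$ of size $5q^2$, containing user $1$, and a group $B$ of size $10q$. Define *nominal* parameters by

$$
\vartheta_i=a\ \text{ on }A,\qquad \vartheta_i=-\operatorname{artanh}\tfrac12\ \text{ on }B .
$$

They satisfy $\sum_i\tanh\vartheta_i=0$. The true parameters are the nominal ones, except that $\theta_1=-a$. There are three clusters, and Assumptions 2.1–2.3 hold.

Put $g=a+\operatorname{artanh}\frac12\in[\frac12,2]$ and $n=4c\log T/g^2$. Then $c\log T\le n\le16c\log T$ and $2f(n)\to g$.

**The event.** Give each round an outcome $(i,o)$, where $i$ is the user. Set $o=0$ if the round is not mixed. Otherwise let $o$ be the score that a duel would have, drawn whether or not the duel is held. The outcomes are i.i.d. with law

$$
P(i,0)=\frac1{2u},\qquad P(i,\pm1)=\frac{1\pm\tanh\theta_i}{4u}.
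$$

Let $Q$ be the same law with the nominal parameters. Then $\mathrm{KL}(Q\|P)=\eta a/u\le2\eta^2/u$.

Take $\varepsilon\in(0,1/4)$ and a positive integer $M$ such that $MQ$ has integer entries. Let $\mathcal E$ be the event that the run begins with the following two phases.

- **Phase I** has $\lfloor(1-\varepsilon)un/M\rfloor$ blocks of $M$ rounds, each with empirical law exactly $Q$.
- **Phase II** has $\lceil2\varepsilon n\rceil$ sweeps through the users $1,\dots,u$, with no mixed round.

### C.2 Proof

**Probability of $\mathcal E$.** We use the method of types (Cover and Thomas, 2006, Theorem 11.1.4). It states that $M$ independent draws from a law $P$ on $3u$ symbols have a given feasible empirical law $Q$ with probability at least $(M+1)^{-3u}e^{-M\,\mathrm{KL}(Q\|P)}$. Hence

$$
-\log\mathbb P(\mathcal E)\le n\Big[2\eta^2+\frac{3u^2\log(M+1)}M+2\varepsilon u\log(2u)\Big]+O(1).
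$$

The constant $c$ does not depend on $q$. Choose $q$ large, and then $M$ large and $\varepsilon$ small, so that the bracket is at most $\zeta/(16c)$. Then $\mathbb P(\mathcal E)=\Omega(T^{-\zeta})$. We now follow COLDB on $\mathcal E$ for large $T$.

**Phase I.** We show by induction that the graph stays complete and every mixed round is a duel. Suppose this holds so far. Each complete block has total score zero, so the pooled score is $O(1)$. By (6) with $\vartheta=0$, we get $\bar\theta^2V=O(1)<\alpha_t^2$. The current round is therefore a duel if it is mixed.

The data behind each stored estimate $\hat\theta_i$ satisfy $N=T_i/2+O(1)$ and $Y=N\tanh\vartheta_i+O(1)$. By (5) and (6), every user who has been seen has

$$
|\hat\theta_i-\vartheta_i|=O(1/T_i)=o(f(T_i)).
$$

Since $T_i\le(1-\varepsilon)n$, we also have $f(T_i)\ge(1-o(1))\,g/(2\sqrt{1-\varepsilon})$. Thus $g/2+|\hat\theta_i-\vartheta_i|<f(T_i)$ for all $i$. Nominal parameters differ by at most $g$, so no edge is deleted.

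**Phase II.** There are no duels. Every estimate stays within $o(1)$ of its nominal value, while the thresholds stay bounded away from zero. Hence no edge inside $A$ is deleted.

In the last sweep, $T_i=(1+\varepsilon)n+O(1)$ for all $i$, so

$$
f(T_i)+f(T_l)\to g/\sqrt{1+\varepsilon}<g .
$$

By the end of this sweep, every edge between $A$ and $B$ has been deleted. All users in $A$ have the same pair $(N,Y)$ and have been refitted, so their estimates are identical.

**The remaining rounds.** The group $A$ is now a component. Its pooled data have $N=5q^2(1-\varepsilon)n/2+O(1)$ and $Y=N\eta$, so $\bar\theta=a+o(1)$. For large $T$ and every $t\le T$,

$$
\bar\theta^2V\ge(1-o(1))\,10(1-\varepsilon)n\ge5n\ge\frac{5\log T}{\kappa^2}>\alpha_t^2 .
$$

COLDB therefore plays $+1$ twice in the next mixed round of a user in $A$. This changes no estimate, and edges between identical estimates are never deleted. By induction, the same holds until round $T$.

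Every later mixed round of user $1$ costs $4a$. Such rounds occur with probability $1/(2u)$, independently of $\mathcal E$. Consequently

$$
\mathbb E R_T\ge\mathbb P(\mathcal E)\cdot\frac{2a}u\,\big(T-O(\log T)\big)=\Omega(T^{1-\zeta}).\qquad∎
$$
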